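\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{indentfirst,enumerate,amsthm,amssymb,amsmath,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ksd}{KSD}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Stein's Method for Lipschitz Log-Densities on Riemannian Manifolds: Riemann Integrability of the Score and Sharp Wasserstein Bounds}
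\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ have a density proportional to $e^{-\phi}$ on a connected Riemannian $n$-manifold, with $\phi$ locally Lipschitz. The intrinsic normal law is of this type. For such targets the weighted Laplacian was known to characterize weak convergence along sequences with $L^2$-bounded densities, a condition that excludes every empirical measure. We remove this condition. On a complete manifold without boundary, the Stein identities characterize weak convergence of tight sequences if and only if the score is continuous almost everywhere. On a compact manifold we prove an inequality of Erd\H{o}s--Tur\'an type, which bounds the Wasserstein distance from any probability measure to $P$ in terms of finitely many Stein residuals. On a closed manifold its leading term, a one-sided approximation error of the score, is sharp for every Lipschitz $\phi$, up to constant factors in the error and the bandwidth. For the intrinsic normal law on a closed manifold, the Sobolev kernel Stein discrepancy of order $s>n/2+2$ satisfies $W_1\le C\,\mathrm{KSD}^{2/(2s-3)}$. This order is attained exactly when the cut locus has positive $(n-1)$-dimensional measure. For the same law, a linear program that does not use the normalizing constant weights $N$ quasi-uniform points with the optimal error $O(N^{-1/n})$.
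\end{abstract}

\section{Introduction}

Stein's method \cite{stein} compares a distribution $Q$ with a target $P$ through functions whose $P$-expectation is zero. On Riemannian manifolds it is attractive because these functions can be written down without the normalizing constant of $P$.

Two features are typical of applications. The distribution $Q$ is an empirical measure, and $P$ is built from the geodesic distance, so its density is not smooth. The existing theory on manifolds allows either feature, but not both. In this paper we determine when the method survives their combination, and what it loses when it does.

\subsection{Context}

Let $M$ be a connected Riemannian $n$-manifold with volume measure $v$. Let $P$ be a probability measure with $dP/dv\propto e^{-\phi}$, where $\phi$ is locally Lipschitz. The gradient of $\phi$ exists only almost everywhere, whereas an atomic $Q$ needs a value at every point.

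\begin{definition}[Score]
A \emph{score} of $P$ is a locally bounded Borel vector field $b$, defined at every point, with $b=-\nabla\phi$ $v$-a.e. The associated Stein operator is
$$\LP f=\Delta f+g(b,\nabla f).$$
\end{definition}

The main example is the intrinsic normal law \cite{pennec}, with $\phi=d(\cdot,\mu)^2/2\sigma^2$. Its score is discontinuous wherever two minimizing geodesics from $\mu$ meet. Writing $Q(u)=\int u\,dQ$, we ask two questions.
\begin{itemize}
\item If $Q_k(\LP f)\to0$ for all test functions $f$, does $Q_k$ converge weakly to $P$?
\item If finitely many of these expectations vanish, or a kernel Stein discrepancy (KSD) is small, how far can $Q$ be from $P$?
\end{itemize}

\subsection{Prior Works on Stein's Method for Non-Smooth Targets}

Our starting point is the work of Qu and Vemuri \cite{qv}. For locally Lipschitz densities on complete manifolds, they answer the first question positively when $Q_k\ll P$ and $\sup_k\|dQ_k/dP\|_{L^2(P)}<\infty$ \cite[Corollary 3.4.1]{qv}. For unrestricted sequences they assume, among other things, a density of class $C^{\lfloor n/2\rfloor+3}$. Their later work on first order operators has the same division \cite[Theorems 3.4 and 3.5]{qv2}.

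Barp et al.\ \cite{bopg} treat the Sobolev KSD on closed manifolds for sufficiently smooth densities. Le et al.\ \cite{le} and Thompson \cite{thompson} obtain Wasserstein bounds for smooth targets under positive Bakry--\'Emery curvature. In Euclidean space, the convergence control theorems of \cite{gm,bsgm} assume an everywhere differentiable density; see \cite{lmo} for a recent account.

Several of our tools come from other subjects. Almost everywhere continuity of the coefficients is a familiar sufficient condition in diffusion approximation; compare Krylov and Liptser \cite{kl}. One-sided approximation and its relation to mean oscillation are classical \cite{sp}. It also underlies the Erd\H{o}s--Tur\'an inequality on manifolds of Colzani, Gigante and Travaglini \cite{cgt}. Inequalities of that kind compare the Fourier coefficients of $Q$ with those of the target, which are unknown in our setting. Finally, we use the level set argument of Talenti \cite{talenti}, and the duality approach to positive quadrature of Mhaskar, Narcowich and Ward \cite{mnw}.

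\subsection{Our work}

For a discontinuous score, the solution of the Stein equation need not be $C^2$, so it cannot be integrated against an atomic measure. Smoothing it creates an error of order one near the discontinuities. Our upper bounds rest on the fact that the Stein identities themselves prevent $Q$ from concentrating there. Our lower bounds come from convex duality, which turns any Wasserstein guarantee into a one-sided approximation of the score. The results are as follows.

\begin{itemize}
\item {\bf A necessary and sufficient condition:} On a complete manifold without boundary, the Stein identities characterize weak convergence of tight sequences exactly when the score is locally Riemann integrable (Theorem \ref{Qual}). This covers the intrinsic normal law, but not all Lipschitz densities.

\item {\bf A Wasserstein bound that is sharp for every target:} On a compact manifold, we bound $W_1(Q,P)$ for every $Q$ and every Lipschitz $\phi$, with no curvature assumption (Theorem \ref{ET}). On a closed manifold, the leading term has a matching lower bound for each individual target (Theorem \ref{Sharp}).

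\item {\bf The cost of the cut locus:} On a closed manifold, the Sobolev KSD of order $s>\max(3,n/2+2)$ controls $W_1$ with the optimal exponent $1/(s-2)$ if the score is Lipschitz. For the intrinsic normal law with a cut locus of positive $(n-1)$-measure, the optimal exponent is $1/(s-\frac32)$ (Theorems \ref{Kernels} and \ref{Cut}).

\item {\bf Normalization-free weights:} On a compact manifold, every sufficiently dense finite set carries a probability measure that satisfies all Stein identities up to a given bandwidth. On stratified random nodes, these measures are consistent for every Lipschitz $\phi$ (Theorem \ref{Nodes}).
\end{itemize}

We collect background in \S\ref{Background}, state the results and give examples in \S\ref{Main}, and conclude in \S\ref{Conc}. The proofs are in Appendix \ref{App}.

\section{Desiderata: Spectral Smoothing, the Stein Equation and Kernel Discrepancies}\label{Background}

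We fix an isometric embedding $M\subset\R^m$. Vector fields are then $\R^m$-valued functions, and $g(X,Y)=X\cdot Y$. Balls are open and refer to the Riemannian distance $d$, as does
$$W_1(Q,P)=\sup\{Q(h)-P(h): h\text{ is 1-Lipschitz}\}.$$

Except in Theorem \ref{Qual}, we assume that $M$ is compact with smooth boundary (possibly empty), and we normalize $v(M)=1$. We call $M$ \emph{closed} if $\partial M=\emptyset$. The norm of $L^p(v)$ is $\|\cdot\|_p$, and $\beta\ge1$ is an upper bound for $|b|$. We put
$$\osc_r u(x)=\sup_{y,z\in B(x,r)}|u(y)-u(z)|.$$
Positive constants $c,C$ may depend on $M$, $\phi$, $b$ and the kernel. They never depend on $Q$ or on the scale parameters.

\subsection{Spectral Smoothing}

Let $e_0=1,e_1,\dots$ be an orthonormal basis of eigenfunctions, $-\Delta e_k=\lambda_k^2e_k$, with the Neumann condition if $\partial M\ne\emptyset$. Let $\Pi_\lambda$ be the span of those with $\lambda_k\le\lambda$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $j\ge0$ define
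$$S_j=\chi(2^{-j}\sqrt{-\Delta}),\qquad G_j=\Delta^{-1}(S_j-S_{j-1}),\qquad\text{where } S_{-1}u:=v(u).$$
Then $S_j$ is the identity on $\Pi_{2^j}$ and has range in $\Pi_{2^{j+1}}$.

\begin{proposition}\label{Ker}
With $r=2^{-j}$, the kernels of these operators satisfy, for all $i,N\ge0$,
$$|\nabla_x^iS_j(x,y)|+r^{-2}|\nabla_x^iG_j(x,y)|\le C_{i,N}\,r^{-n-i}\big(1+d(x,y)/r\big)^{-N}.$$
\end{proposition}
\begin{proof}
The manifold is volume doubling and satisfies the local Poincar\'e inequality. By \cite[\S3]{ckp}, for even $\psi\in C_c^\infty(\R)$ the kernel of $\psi(r\sqrt{-\Delta})$ is therefore bounded by $C_Nr^{-n}(1+d/r)^{-N}$. Powers of $r^2\Delta_x$ produce kernels of the same form, all satisfying the Neumann condition. Local elliptic estimates at scale $r$ then bound the derivatives. The remaining operator $G_0$ has a fixed smooth kernel.
\end{proof}

\subsection{The Stein Equation}

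Fix $p_0>\max(n,2)$, and let $\mathcal W$ be the space of functions with two derivatives in $L^{p_0}$ that satisfy the Neumann condition. For $f\in\mathcal W$, integration by parts gives $P(\LP f)=0$ and $P(f\LP f)=-P(|\nabla f|^2)$.

\begin{proposition}\label{Eq}
For $h\in L^{p_0}$ with $P(h)=0$ there is $f_h\in\mathcal W\subset C^1(M)$, unique up to a constant, with $\LP f_h=h$ a.e. For $0<r\le1$,
$$\|\nabla f_h\|_\infty+r^{-1}\|\osc_r\nabla f_h\|_2\le C\|h\|_{p_0}.$$
\end{proposition}
\begin{proof}
The operator $\LP:\mathcal W\to L^{p_0}$ is a compact perturbation of $\Delta$, so it has index zero. Its kernel is $\R$, hence its range is $\{h:P(h)=0\}$. The estimates follow from the Sobolev embedding and from Morrey's inequality $(\osc_rX(x))^{p_0}\le Cr^{p_0-n}\int_{B(x,Cr)}|\nabla X|^{p_0}dv$, integrated in $x$.
\end{proof}

\subsection{Kernel Stein Discrepancies}

For a reproducing kernel Hilbert space (RKHS) $\mathcal H\subset C^2(M)$, set
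$$\ksd(Q)=\sup\{Q(\LP f):\|f\|_{\mathcal H}\le1\}.$$
The Sobolev kernel of order $s>n/2+2$, whose RKHS we denote by $H^s$, and the heat kernel at time $T>0$ give
$$\ksd_s(Q)^2=\sum_k(1+\lambda_k^2)^{-s}Q(\LP e_k)^2,\qquad \ksd_{\rm heat}(Q)^2=\sum_ke^{-T\lambda_k^2}Q(\LP e_k)^2 .$$
We always assume $s>n/2+2$. The strength of a discrepancy is measured by its modulus
$$\omega_s(\eps)=\sup\{W_1(Q,P):\ksd_s(Q)\le\eps\},$$
where $Q$ ranges over all Borel probability measures. We define $\omega_{\rm heat}$ in the same way.

\section{Main Results}\label{Main}

\subsection{Characterization of Weak Convergence}

\begin{theorem}\label{Qual}
Suppose $M$ is complete without boundary, $\phi$ is locally Lipschitz and $b$ is a score of $P$. The following statements are equivalent:
\begin{enumerate}
\item $b$ is continuous at $v$-almost every point.
\item Every tight sequence with $Q_k(\LP f)\to0$ for all $f\in C_c^\infty(M)$ converges weakly to $P$.
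\item Every sequence converging weakly to $P$ satisfies $Q_k(\LP f)\to0$ for all $f\in C_c^\infty(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PQual}.\end{proof}

By Lebesgue's criterion, the first statement says that $b$ is locally Riemann integrable. The measures $Q_k$ are allowed to charge the discontinuities of $b$.

\begin{corollary}\label{QualKSD}
Suppose $M$ is closed and $\mathcal H$ is an RKHS embedded compactly and densely in $C^2(M)$, such as $H^s$. Each of the two implications in
$$\ksd(Q_k)\to0\iff Q_k\xrightarrow{w.}P$$
holds for all sequences if and only if $b$ is continuous almost everywhere.
\end{corollary}
\begin{proof}
The functionals $f\mapsto Q_k(\LP f)$ are uniformly bounded on $C^2(M)$. If they tend to zero on a dense set, they do so uniformly on compact sets. Thus $\ksd(Q_k)\to0$ if and only if they tend to zero on $C^\infty(M)$.
\end{proof}

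\subsection{An Erd\H{o}s--Tur\'an Inequality for the Stein Operator}

To quantify Theorem \ref{Qual} we need a measure of Riemann integrability.

\begin{definition}[Darboux gap and Stein residual]
For $\lambda>0$ and $p\in\{1,2\}$, let
\begin{align*}
E_p(\lambda)&=\lambda^{-1}+\inf\big\{\|a\|_p:\ a\in\Pi_\lambda,\ Y\in(\Pi_\lambda)^m,\ |b-Y|\le a\text{ at every point}\big\},\\
D_\lambda(Q)&=\Big(\sum_{0<\lambda_k\le\lambda}\lambda_k^{-4}\,Q(\LP e_k)^2\Big)^{1/2}.
\end{align*}
\end{definition}

The gap $E_p$ is nonincreasing, and it is easy to estimate from above.

\begin{proposition}\label{Jackson}
For $\lambda\ge2$ we have $E_p(\lambda)\le C(\lambda^{-1}+\|\osc_{4/\lambda}b\|_p)$. Moreover, $E_1(\lambda)\to0$ if and only if $b$ is continuous almost everywhere.
\end{proposition}
\begin{proof}See Appendix \ref{PTools}.\end{proof}

\begin{theorem}\label{ET}
Suppose $M$ is compact and $\phi$ is Lipschitz. For every probability measure $Q$ on $M$ and every integer $J\ge0$,
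$$W_1(Q,P)\le C\,E_1(2^J)+C\sum_{j=0}^JE_2(2^{j-1})\,D_{2^{j+1}}(Q).$$
\end{theorem}
\begin{proof}See Appendix \ref{PET}.\end{proof}

The largest error that the identities of bandwidth $\lambda$ leave undetected is
$$\Omega(\lambda)=\sup\{W_1(Q,P):D_\lambda(Q)=0\}.$$
The next theorem determines it for every target.

\begin{theorem}\label{Sharp}
Suppose $M$ is closed and $\phi$ is Lipschitz. For $\lambda=2,4,8,\dots$,
$$c\,E_1(2\lambda)\le\Omega(\lambda)\le C\,E_1(\lambda/2).$$
The lower bound remains true if only finitely supported measures are allowed.
\end{theorem}
\begin{proof}See Appendix \ref{PSharp}.\end{proof}

\subsection{Strength of Kernel Stein Discrepancies}

\begin{theorem}\label{Kernels}
Suppose $M$ is closed and $\phi$ is Lipschitz. For small $\eps>0$:
\begin{enumerate}[(C1)]
\item $c\,E_1\big(C\sqrt{\log(1/\eps)}\big)\le\omega_{\rm heat}(\eps)\le C\,E_1\big(c\sqrt{\log(1/\eps)}\big)$.
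\item $\omega_s(\eps)\ge c\,E_1(C\eps^{-1/(s-2)})$. Moreover, $\omega_s(\eps)=O(\eps^\theta)$ for some $\theta>0$ if and only if $E_1(\lambda)=O(\lambda^{-\alpha})$ for some $\alpha>0$.
\item If $b$ is Lipschitz and $s>3$, then $\omega_s(\eps)\asymp\eps^{1/(s-2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PKernels}.\end{proof}

Many non-smooth targets in use belong to the following class. We write $\Sigma^r$ for the $r$-neighborhood of a set $\Sigma$.

\begin{definition}[DC target]
The pair $(\phi,b)$ is \emph{DC} if both of the following hold.
\begin{enumerate}
\item Near each point, in some chart, $\phi$ is the restriction of a difference of two finite convex functions on a Euclidean ball.
\item Outside a set $\Sigma$ with $v(\Sigma^r)=O(r)$, the vector $-b(x)$ lies in the Clarke subdifferential of $\phi$, the convex hull of all limits of $\nabla\phi(x_i)$ with $x_i\to x$.
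\end{enumerate}
\end{definition}

\begin{theorem}\label{DC}
Suppose $M$ is compact and $\phi$ is Lipschitz.
\begin{enumerate}[(C1)]
\item If $(\phi,b)$ is DC, then $E_1(\lambda)=O(\lambda^{-1})$, $E_2(\lambda)=O(\lambda^{-1/2})$, and every $Q$ satisfies
$$W_1(Q,P)\le C\,\ksd_s(Q)^{2/(2s-3)}.$$
\item Suppose $M$ is closed and, near some point of a smooth hypersurface, $b$ extends continuously to the hypersurface from each side, with different limits. Then there is a fixed $h\in C^\infty(M)$ such that, for small $\eps$,
$$\sup\{Q(h)-P(h):\ksd_s(Q)\le\eps\}\ge c\,\eps^{2/(2s-3)}.$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PDC}.\end{proof}

For a smooth target, the error on a fixed smooth $h$ is $O(\eps)$, because $f_{h-P(h)}\in H^s$. A jump in the score therefore weakens the guarantee even for smooth integrands.

\begin{theorem}\label{Cut}
Suppose $M$ is closed and $\phi=d(\cdot,\mu)^2/2\sigma^2$. Let $b=-\nabla\phi$ off the cut locus $\mathscr C$ of $\mu$, with arbitrary bounded Borel values on $\mathscr C$. Then $(\phi,b)$ is DC, and as $\eps\to0$,
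$$\omega_s(\eps)\asymp\eps^{2/(2s-3)}\ \text{ if }\mathscr H^{n-1}(\mathscr C)>0,\qquad \omega_s(\eps)=o\big(\eps^{2/(2s-3)}\big)\ \text{ if }\mathscr H^{n-1}(\mathscr C)=0,$$
where $\mathscr H^{n-1}$ is the Hausdorff measure.
\end{theorem}
\begin{proof}See Appendix \ref{PCut}.\end{proof}

\subsection{Stein Weights on Prescribed Nodes}

For $Q$ supported on a given finite set, the condition $D_\lambda(Q)=0$ is a linear feasibility problem for the weights. It involves $P$ only through the values of $b$ at the nodes. It can be viewed as an exact, band-limited form of the Stein importance sampling of \cite{ll}.

\begin{theorem}\label{Nodes}
Suppose $M$ is compact and $\phi$ is Lipschitz. There is $\eta>0$ such that the following holds for $\lambda=2,4,8,\dots$.
\begin{enumerate}[(C1)]
\item If every point of $M$ is within $\eta/\lambda$ of the finite set $\mathcal X$, then $\mathcal X$ carries a probability measure $Q$ with $D_\lambda(Q)=0$. Every such $Q$ has $W_1(Q,P)\le CE_1(\lambda/2)$.
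\item Partition $M$ into Borel cells of diameter at most $\eta/\lambda$ and volume at least $c_0\lambda^{-n}$. Let $\mathcal X$ consist of one uniform random point from each cell. Then all the measures in (C1) satisfy $W_1(Q,P)\le Z$, for a random variable $Z$ with
$$\mathbb EZ\le C\lambda^{-1}+Cc_0^{-1}\inf_{Y\in(\Pi_{\lambda/2})^m}\|b-Y\|_1 .$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{PNodes}.\end{proof}

Random nodes thus replace one-sided approximation by ordinary $L^1$ approximation. For fixed $c_0$, the bound in (C2) tends to zero for every score.

\subsection{Applications}

\begin{example}[Intrinsic Normal Law]
On flat tori, real projective spaces and $SO(3)$ with their standard metrics, the cut locus contains a hypersurface. The exponent $2/(2s-3)$ is therefore optimal on these spaces. On any closed manifold, take $N\asymp\lambda^n$ nodes as in Theorem \ref{Nodes}. The resulting weights give $W_1(Q,P)\le CN^{-1/n}$. This rate is optimal, since every measure with $N$ atoms has $W_1(Q,P)\ge cN^{-1/n}$ (see Appendix \ref{PSharp}).
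\end{example}

\begin{example}[Truncated Distributions]
Let $M$ be a smooth compact domain in a complete manifold, and let $\phi$ be the $\alpha$-th power of the ambient distance to a point $\mu$, with $\alpha\ge1$. This function is locally semiconcave away from $\mu$, and convex in normal coordinates near $\mu$. With a Clarke subgradient as $-b$, the target is DC. So is the lasso posterior $\phi(x)=|Ax-y|^2+\sum_i|x_i|$ truncated to a Euclidean ball. Theorem \ref{DC}(C1) and Theorem \ref{Nodes} apply to both, with Neumann eigenfunctions.
\end{example}

\begin{example}[A Lipschitz Density for Which the Method Fails]
Let $M$ be closed, let $K\subset M$ be closed and nowhere dense with $v(K)>0$, and put $\phi=d(\cdot,K)$. Then $|\nabla\phi|=0$ a.e.\ on $K$, and $|\nabla\phi|=1$ a.e.\ on its dense open complement. Every score is therefore discontinuous at almost every point of $K$. By Corollary \ref{QualKSD}, there are $Q_k$ with $\ksd_s(Q_k)\to0$ that do not converge to $P$. Thus the Lipschitz case of \cite[Example 3.5]{qv} does require some restriction on the sequence. The random weights of Theorem \ref{Nodes}(C2) are nevertheless consistent for this target.
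\end{example}

\section{Conclusion}\label{Conc}

For locally Lipschitz log-densities on complete manifolds without boundary, local Riemann integrability of the score decides whether the weighted Laplacian characterizes weak convergence of tight sequences. On closed manifolds, the rate at which the score can be bracketed by band-limited functions determines the quantitative strength of the method. Our constants are not explicit, and our lower bounds assume an empty boundary. We do not treat unbounded scores or densities that are themselves discontinuous.

\appendix
\section{Proofs of Theorems}\label{App}

\subsection{Proof of Theorem \ref{Qual}}\label{PQual}

$\mathbf{1\Rightarrow3}$. The function $\LP f$ is bounded and $P$-a.e.\ continuous, so $Q_k(\LP f)\to P(\LP f)=0$.

\medskip
$\mathbf{1\Rightarrow2}$. Any subsequence has a further subsequence along which $Q_k$ converges weakly to a probability measure $Q$, and the vector measures $bQ_k$ converge vaguely. Since $b$ is locally bounded, their limit is $\tilde bQ$ with $\tilde b$ locally bounded. Then $\Delta Q=\Div(\tilde bQ)$ in distributions. Every measure solving such an equation has a density in $H^1_{\rm loc}$ \cite{bkr}. In particular $\LP f$ is $Q$-a.e.\ continuous, so $Q(\LP f)=0$ for all $f\in C_c^\infty(M)$.

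Write $Q=uP$. Then $P(\nabla u\cdot\nabla f)=0$ for every compactly supported $f\in H^1$. Taking $f=\zeta^2/(1+u)$ gives
$$P\big(\zeta^2|\nabla\log(1+u)|^2\big)\le4P(|\nabla\zeta|^2).$$
By completeness, there are compactly supported Lipschitz $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. Hence $u$ is constant and $Q=P$.

\medskip
Now suppose that $\mathbf 1$ fails. We show that $\mathbf 3$ and $\mathbf 2$ fail. There is $\psi\in C_c^\infty(M)$ such that $u=b\cdot\nabla\psi$ is discontinuous on a set of positive volume. After replacing $\psi$ by $-\psi$ if necessary, its upper semicontinuous envelope $\bar u$ satisfies $P(\bar u-u)>0$.

Partition $K=\supp\psi$ into finitely many Borel cells of diameter below $1/k$. Let $T_k$ send each cell to a point of its $1/k$-neighborhood at which $u$ is within $1/k$ of its supremum over that neighborhood. Off $K$, let $T_k$ be the identity. Then $d(T_kx,x)\le2/k$ and $u\circ T_k\ge\bar u-1/k$.

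Along a subsequence, $b\circ T_k-b$ converges weak-$*$ in $L^\infty$ to a tangent field $Z$ that vanishes off $K$. The measures $P_k=(T_k)_*P$ converge weakly to $P$, and
$$P_k(\LP f)\to P(Z\cdot\nabla f)\quad(f\in C_c^\infty(M)),\qquad P(Z\cdot\nabla\psi)\ge P(\bar u-u)>0.$$
So $\mathbf3$ fails.

Let $w\in H^1_{\rm loc}$ minimize $P(|\nabla w-Z|^2)$. A minimizer exists because gradients form a closed subspace of $L^2(P)$, and it is continuous by elliptic regularity. Truncation at $\pm\max_K|w|$ does not increase the functional. We may therefore take $w$ bounded, and then normalize $P(w)=0$. The Euler equation gives $P(w\LP f)=-P(Z\cdot\nabla f)$, so $w\neq0$. For a small fixed $\theta>0$,
$$Q_k=\theta P_k+(1-\theta+\theta w)P$$
are probability measures with $Q_k(\LP f)\to0$ for all $f\in C_c^\infty(M)$. They converge weakly to $(1+\theta w)P\ne P$. So $\mathbf2$ fails. \qed

\subsection{Auxiliary Lemmas and Proof of Proposition \ref{Jackson}}\label{PTools}

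From now on $M$ is compact and $r=2^{-J}$ with $J\ge0$. For a function $u$ defined at every point, put
$$u^*(x)=\sup_{B(x,r)}|u|,\qquad\|u\|_{p,r}=\|u^*\|_p .$$
Let $A_R$ be the integral operator with the symmetric kernel $R\,(R+d(x,y))^{-n-1}$. It is bounded on every $L^p$, uniformly in $R$. For $a\ge0$, the triangle inequality gives
\begin{equation}\label{slow}
A_Ra(y)\le(1+d(x,y)/R)^{n+1}A_Ra(x).
\end{equation}
Together with $v(B(x,r))\asymp r^n$, this shows that
\begin{equation}\label{avg}
|u|\le CA_ru^*\text{ everywhere},\qquad\|A_Ra\|_{p,r}\le C\|a\|_p\quad(R\ge r).
\end{equation}

Join $x$ to $y$ along a shortest path by at most $C(1+d(x,y)/r)$ steps of length below $r/2$. The increment of $u$ over a step is at most $\osc_ru(z)$, for every $z$ within $r/2$ of the start of the step. Averaging in $z$ and summing over the steps gives
\begin{equation}\label{chain}
|u(x)-u(y)|\le C(1+d(x,y)/r)^{n+2}A_r(\osc_ru)(x).
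\end{equation}

For $f\in\mathcal W$ we have $S_Jf=v(f)+\sum_{j\le J}G_j\Delta f$ and $f-S_Jf=\sum_{j>J}G_j\Delta f$. Proposition \ref{Ker} and \eqref{avg} therefore yield
\begin{gather}
\|S_Ju\|_{p,r}+r\|\nabla S_Ju\|_{p,r}\le C\|u\|_p\qquad(1\le p\le\infty),\label{S1}\\
\|\nabla S_Jf\|_{1,r}+r\|\nabla^2S_Jf\|_{1,r}\le C\|\Delta f\|_1,\qquad\|\nabla(f-S_Jf)\|_\infty\le Cr\|\Delta f\|_\infty.\label{S2}
\end{gather}

Finally, let $u=A_Ra$ with $a\ge0$ and $R\ge r$. By \eqref{slow}, $|u(y)-u(x)|\le(n+1)\frac dR(1+\frac dR)^nu(x)$, where $d=d(x,y)$. Since $S_J1=1$, it follows that $|S_Ju-u|\le C(r/R)u$. Fix the ratio $R/r$ so large that $S_Ju\ge u/2$. The kernels of $A_R$ and $A_r$ are then comparable, and we obtain a band-limited majorant:
\begin{equation}\label{pos}
A_ra\le C\,S_JA_Ra\qquad(a\ge0).
\end{equation}

\begin{lemma}\label{Gap}
$c\,E_p(2^{J+1})\le r+\|b-S_Jb\|_{p,r}\le C\,E_p(2^J)$.
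\end{lemma}
\begin{proof}
By \eqref{avg} and \eqref{pos}, $|b-S_Jb|\le a:=CS_JA_R(b-S_Jb)^*$. Here $a\in\Pi_{2^{J+1}}$ and $\|a\|_p\le C\|b-S_Jb\|_{p,r}$, which gives the first inequality.

Conversely, let $|b-Y|\le a$ with $a$ and $Y$ of bandwidth $2^J$. Then $b-S_Jb=(b-Y)-S_J(b-Y)$ and $a=S_Ja$. By \eqref{S1}, $\|b-S_Jb\|_{p,r}\le C\|a\|_p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Jackson}]
By \eqref{chain} and Proposition \ref{Ker}, $|b-S_Jb|\le CA_r(\osc_rb)$. The estimate follows from \eqref{avg} and Lemma \ref{Gap}, with $2^{J+1}\le\lambda<2^{J+2}$. If $b$ is a.e.\ continuous, dominated convergence then gives $E_1\to0$. Conversely, if $|b-Y|\le a$ with $Y$ and $a$ continuous, then $\lim_{r\to0}\osc_rb\le2a$. So this limit vanishes a.e.\ when $E_1\to0$.
\end{proof}

The next lemma is the key to the upper bounds. It says that a measure with small Stein residual behaves, at scale $r$, like one with a bounded density.

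\begin{lemma}\label{Dens}
For every probability measure $Q$ and every bounded Borel function $u$,
$$Q(|u|)\le C\|u\|_{1,r}+C\,D_{2^{J+1}}(Q)\,\|u\|_{2,r}.$$
\end{lemma}
\begin{proof}
Write $D=D_{2^{J+1}}(Q)$ and $q=A_rQ$, so that $\|q\|_1\le C$. All the kernels are symmetric, so \eqref{pos} gives $q\le CA_RS_JQ\le CA_r|S_JQ|$.

To estimate $S_JQ$, take $a\in L^2$ and put $f=\sum_{j\le J}G_ja\in\Pi_{2^{J+1}}$. Then $\Delta f=S_Ja-v(a)$, and so
$$\int a\,S_JQ\,dv=v(a)+Q(\LP f)-Q(b\cdot\nabla f).$$
By the Cauchy--Schwarz inequality, $|Q(\LP f)|\le D\|\Delta f\|_2\le D\|a\|_2$. Hence $Q(\LP f)=\int az\,dv$ for a function $z$, independent of $a$, with $\|z\|_2\le D$. Proposition \ref{Ker} with $N=n-\frac12$ gives
$$\sum_{j\le J}|\nabla_yG_j(y,x)|\le C(r+d(x,y))^{\frac12-n}\le Cr^{-n}\int_{B(y,r)}d(x,y')^{\frac12-n}\,dv(y').$$
Let $I$ be the operator with kernel $d^{\frac12-n}$. We have shown that $|S_JQ|\le1+|z|+CIq$ a.e. Therefore
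$$q\le CA_r(1+|z|)+\mathcal Tq,\qquad\mathcal T:=CA_rI.$$

The operator $\mathcal T$ preserves positivity. By Young's inequality it maps $L^{p_1}$ to $L^{p_2}$ whenever $0\le\frac1{p_1}-\frac1{p_2}\le\frac1{2n+1}$, uniformly in $r$. Thus $\|\mathcal T^{2n+1}q\|_\infty\le C\|q\|_1\le C$. Iterating the last display $2n+1$ times, we get $q\le C+z'$ with $\|z'\|_2\le CD$. By \eqref{avg},
$$Q(|u|)\le CQ(A_ru^*)=C\int qu^*\,dv\le C\|u^*\|_1+CD\|u^*\|_2.\qedhere$$
\end{proof}

The lower bounds use the following $L^1$ form of the maximum principle.

\begin{lemma}\label{Max}
For $f\in\mathcal W$ we have $\|\Delta f\|_1\le C\|(\Delta f+\beta|\nabla f|)^-\|_1$.
\end{lemma}
\begin{proof}
Approximating $f$ by $S_jf$, we may assume that $f$ is smooth. We may also assume that it is nonconstant. Let $\gamma$ be any number greater than the norm on the right. Put $V(\tau)=v(f>\tau)$ and $L(\tau)=\int_{\{f>\tau\}}|\nabla f|\,dv$. Let $\ell(\tau)$ be the area of $\{f=\tau\}$, normalized like $v$. By the coarea formula, $L$ is absolutely continuous with $L'=-\ell$.

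At a regular value $\tau$, the divergence theorem and the Neumann condition give
$$\int_{\{f=\tau\}}|\nabla f|=-\int_{\{f>\tau\}}\Delta f\,dv\le\beta L(\tau)+\gamma .$$
By the Cauchy--Schwarz inequality, $\ell^2\le(\beta L+\gamma)(-V')$. The relative isoperimetric inequality gives $\ell\ge c\min(V,1-V)^{1-1/n}$. So, for almost every $\tau$ in the range of $f$,
$$-\frac{d}{d\tau}\log(\beta L+\gamma)\le\frac{-\beta V'}{\ell}\le\frac{-CV'}{\min(V,1-V)^{1-1/n}}.$$
Since $V$ is monotone with values in $[0,1]$, the right side has integral at most $C$. Hence $\beta\|\nabla f\|_1\le C\gamma$. As $v(\Delta f)=0$, we conclude that $\|\Delta f\|_1=2\|(\Delta f)^-\|_1\le2\beta\|\nabla f\|_1+2\gamma\le C\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{ET}}\label{PET}

Let $h$ be 1-Lipschitz with $P(h)=0$. Put $f=f_h$ and $X=\nabla f$. Define $F=h-b\cdot X$ at every point. Then $|F|\le C$ and $F=\Delta f$ a.e. At every $x$,
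$$F-S_JF+(b-S_Jb)\cdot X=h-S_Jh-\int S_J(x,y)\,b(y)\cdot\big(X(x)-X(y)\big)\,dv(y).$$
By Proposition \ref{Ker} and \eqref{chain}, the right side is at most $Cr+CA_r(\osc_rX)$ in absolute value. Proposition \ref{Eq} and \eqref{avg} now give
\begin{equation}\label{comm}
\|F-S_JF+(b-S_Jb)\cdot\nabla f_h\|_{2,r}\le Cr.
\end{equation}

Since $\Delta S_Jf=S_JF$, the identity
$$h=\LP S_Jf+(F-S_JF)+b\cdot\nabla(f-S_Jf)$$
holds at every point, so it may be integrated against any $Q$. By \eqref{comm}, \eqref{S2} and Lemma \ref{Dens},
\begin{equation}\label{basic}
|Q(h)|\le|Q(\LP S_Jf)|+C\,Q(|b-S_Jb|)+Cr\big(1+D_{2^{J+1}}(Q)\big).
\end{equation}
By Lemmas \ref{Dens} and \ref{Gap}, the last two terms are at most $CE_1(2^J)+CE_2(2^J)D_{2^{J+1}}(Q)$.

For the first term, write $S_Jf=v(f)+\sum_{j=0}^Jf_j$ with $f_j=(S_j-S_{j-1})f\in\Pi_{2^{j+1}}$. Applying \eqref{comm} and Lemma \ref{Gap} at scale $2^{-j}$ gives $\|F-S_jF\|_2\le CE_2(2^j)$. Hence $\|\Delta f_j\|_2\le CE_2(2^{j-1})$ for $j\ge1$. This also holds for $j=0$, because $E_2(1/2)\ge2$. Finally, $|Q(\LP f_j)|\le D_{2^{j+1}}(Q)\|\Delta f_j\|_2$. Sum over $j$ and take the supremum over $h$. \qed

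\subsection{Proof of Theorem \ref{Sharp}}\label{PSharp}

The upper bound is Theorem \ref{ET} with $2^{J+1}=\lambda$. For the lower bound we need enough Stein solutions to see every direction.

\begin{lemma}\label{Span}
If $M$ is closed, there are smooth 1-Lipschitz functions $h_1,\dots,h_m$ with $P(h_i)=0$ such that $|\xi|\le C\sum_i|\xi\cdot\nabla f_{h_i}(x)|$ for all $x\in M$ and $\xi\in T_xM$.
\end{lemma}
\begin{proof}
The coordinates $x^i$ of the embedding satisfy $|\xi|\le\sum_i|\xi\cdot\nabla x^i|$. Approximate $\LP x^i$ in $L^{p_0}$ by smooth $h_i$ with $P(h_i)=0$. By Proposition \ref{Eq}, we can achieve $\|\nabla f_{h_i}-\nabla x^i\|_\infty\le1/(2m)$. Then rescale the $h_i$.
\end{proof}

Let $\lambda=2^J=1/r$. Let $\delta$ be the supremum of $W_1(Q,P)$ over finitely supported $Q$ with $D_\lambda(Q)=0$. Put
$$\Psi(x)=\big(\LP e_k(x)\big)_{0<\lambda_k\le\lambda}.$$

\emph{Step 1: $r\le C\delta$.} The mean $P(\Psi)=0$ lies in the convex hull of $\Psi(M)$. By Carath\'eodory's theorem, there is an admissible $Q$ with at most $\dim\Pi_\lambda\le\operatorname{tr}S_J\le C\lambda^n$ atoms. For any measure with $N$ atoms, the balls of radius $cN^{-1/n}$ around the atoms have total $P$-mass at most $\frac12$. Its distance to $P$ is therefore at least $cN^{-1/n}$. Thus $\delta\ge cr$.

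\medskip
\emph{Step 2: duality.} The origin is interior to the convex hull of $\Psi(M)$. Otherwise some nonconstant $f\in\Pi_\lambda$ would have $\LP f\ge0$ everywhere. Then $\LP f=0$ a.e., because $P(\LP f)=0$, and this forces $f$ to be constant.

Fix $h=h_i$. The function
$$z\mapsto\sup\{Q(h):Q\text{ finitely supported},\ Q(\Psi)=z\}$$
is concave and bounded on that convex hull, and it is at most $\delta$ at $z=0$. A supergradient at $0$ provides $f^+\in\Pi_\lambda$ with $h\le\LP f^++\delta$ at every point. Applying this to $-h$, we also find $f^-\in\Pi_\lambda$ with $h\ge\LP f^--\delta$ at every point.

\medskip
\emph{Step 3: bracketing the score.} Put $w^\pm=f^\pm-f_h$. Then $\pm\LP w^\pm\ge-\delta$ a.e., so Lemma \ref{Max} gives $\|\Delta w^\pm\|_1\le C\delta$. We have $w^\pm=S_Jw^\pm-(f_h-S_Jf_h)$. By \eqref{S1}, \eqref{S2} and Step 1,
$$\|\nabla w^\pm\|_{1,r}\le C\delta,\qquad\|\Delta f^+-\Delta f^-\|_{1,r}\le C\delta.$$
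In terms of $F=h-b\cdot\nabla f_h$, the inequalities of Step 2 read
$$\Delta f^-+b\cdot\nabla w^--\delta\le F\le\Delta f^++b\cdot\nabla w^++\delta\quad\text{everywhere}.$$
Hence $\|F-\Delta f^+\|_{1,r}\le C\delta$. Since $S_J$ fixes $\Delta f^+$, \eqref{S1} gives $\|F-S_JF\|_{1,r}\le C\delta$. By \eqref{comm},
$$\|(b-S_Jb)\cdot\nabla f_{h_i}\|_{1,r}\le C\delta\qquad(i=1,\dots,m).$$

By Lemma \ref{Span}, this controls the part of $b-S_Jb$ tangent to $M$. Its normal part is $O(r)$ uniformly, because the component of $b(y)$ normal to $T_xM$ is $O(d(x,y))$. So $r+\|b-S_Jb\|_{1,r}\le C\delta$, and Lemma \ref{Gap} gives $E_1(2\lambda)\le C\delta$. \qed

\subsection{Proof of Theorem \ref{Kernels}}\label{PKernels}

From now on we write $t=s-2>n/2$. For $\lambda\ge1$ we have $D_\lambda\le C\lambda^t\ksd_s$. On any compact $M$, Theorem \ref{ET} therefore gives
\begin{equation}\label{sob}
\omega_s(\eps)\le CE_1(2^J)+C\eps\sum_{j=0}^J2^{jt}E_2(2^{j-1}).
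\end{equation}

In the other direction, we claim that
\begin{equation}\label{tail}
D_{2^{J+1}}(Q)=0\ \Longrightarrow\ \ksd_s(Q)\le Cr^t.
\end{equation}
Let $\|f\|_{H^s}\le1$ and $f_j=(S_j-S_{j-1})f$ for $j>J$. Then $\|f_j\|_2\le C2^{-js}$ and $f_j=S_{j+1}f_j$. By Proposition \ref{Ker} and the Cauchy--Schwarz inequality,
$$|\LP f_j|^2\le C2^{4j}A_{2^{-j}}(f_j^2)\le C2^{4j}(2^jr)^nA_r(f_j^2).$$
Lemma \ref{Dens} and \eqref{avg} give $Q(|\LP f_j|)\le C2^{-jt}(2^jr)^{n/2}$. Since $Q(\LP S_Jf)=0$ and $t>n/2$, summing over $j>J$ proves \eqref{tail}.

\medskip
(C1) We have $D_\lambda\le Ce^{T\lambda^2/2}\ksd_{\rm heat}$. Take the largest $J$ with $T4^{J+1}\le\log(1/\eps)$. Since $E_2$ is bounded on $[\frac12,\infty)$, the sum in Theorem \ref{ET} is at most $C(J+1)\sqrt\eps\le C2^{-J}$. This gives the upper bound. If $D_\lambda(Q)=0$, then comparing coefficients with the bounded quantity $\ksd_s(Q)$ gives $\ksd_{\rm heat}(Q)\le Ce^{-T\lambda^2/4}$. The lower bound now follows from Theorem \ref{Sharp}.

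\medskip
(C2) The lower bound follows from \eqref{tail} and Theorem \ref{Sharp}. It shows that polynomial decay of $E_1$ is necessary. If $E_1(\lambda)=O(\lambda^{-\alpha})$, then \eqref{sob} gives $\omega_s(\eps)\le C(2^{-J\alpha}+\eps2^{Jt})$ for all $J$. Hence $\omega_s(\eps)=O(\eps^{\alpha/(\alpha+t)})$.

\medskip
(C3) Here $E_p(\lambda)\asymp\lambda^{-1}$ and $t>1$. Use (C2), and \eqref{sob} with $2^{-J}\asymp\eps^{1/t}$. \qed

\subsection{Proof of Theorem \ref{DC}}\label{PDC}

(C1) We first recall that a convex function $u$ near a Euclidean ball $\overline B_{3r}$ satisfies
\begin{equation}\label{convex}
\diam\partial u(B_r)\le Cr^{1-n}\,\Delta u(\overline B_{3r}),
\end{equation}
where $\partial u$ is the subdifferential and $\Delta u$ is a nonnegative measure. To see this, subtract an affine function so that $u\ge u(0)=0$. The spherical mean $\bar u(\rho)$ is convex in $\rho$. Hence $\bar u(3r)\le3r\,\bar u'(3r)\le Cr^{2-n}\Delta u(\overline B_{3r})$. Since $u$ is nonnegative and subharmonic, $\sup_{B_{2r}}u\le C\bar u(3r)$. By convexity, the subgradients on $B_r$ have norm at most $r^{-1}\sup_{B_{2r}}u$. This proves \eqref{convex}.

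Cover $M$ by finitely many charts as in the definition of a DC target, extending $M$ slightly beyond its boundary. Let $\nu$ be the sum of the volume and of the Laplacians of the convex functions involved, restricted to slightly smaller charts. This measure is finite. It satisfies $\nu(B(x,r))\le Cr^{n-1}$, because convex functions are locally Lipschitz. The Clarke subdifferential of $u_1-u_2$ is contained in $\partial u_1-\partial u_2$. So \eqref{convex} gives, for small $r$,
\begin{equation}\label{oscDC}
\osc_rb(x)\le Cr^{1-n}\nu(B(x,Cr))+2\beta\,\mathbf 1_{\Sigma^r}(x).
\end{equation}

Thus $\|\osc_rb\|_1\le Cr$. Since $b$ is bounded, also $\|\osc_rb\|_2\le Cr^{1/2}$. Proposition \ref{Jackson} gives the bounds on $E_1$ and $E_2$. As $t>\frac12$, \eqref{sob} becomes
$$\omega_s(\eps)\le C\big(r+\eps\,r^{\frac12-t}\big).$$
For $\eps\le1$, take $r\asymp\eps^{1/(t+1/2)}=\eps^{2/(2s-3)}$. For $\eps>1$ the bound is trivial.

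\medskip
(C2) The jump of $b$ at the given point is a nonzero vector tangent to $M$. By Lemma \ref{Span}, there is $h=h_i$ such that $F=h-b\cdot\nabla f_h$ also has a nonzero jump there. Let $\delta\ge0$ be the supremum in the statement, for this $h$. Mixing an arbitrary $Q$ with $P$ shows that
$$Q(h)\le\delta+(\delta/\eps)\ksd_s(Q).$$
Apply the minimax theorem \cite{sion} to the biaffine function $Q(h-\LP f)$. Here $Q$ ranges over finitely supported probability measures, and $f$ over the weakly compact ball $\|f\|_{H^s}\le\delta/\eps$. We obtain $f$ in this ball with $h\le\LP f+\delta$ everywhere.

Lemma \ref{Max}, applied to $f-f_h$, gives $\|\Delta f-F\|_1\le C\delta$. Also $\|\Delta f-S_J\Delta f\|_2\le Cr^t\delta/\eps$. For every Borel set $U$, it follows that
\begin{equation}\label{strip}
\int_U|F-S_JF|\,dv\le C\delta+Cv(U)^{1/2}r^t\delta/\eps .
\end{equation}

Use Fermi coordinates $(y,\tau)$ over a small fixed piece of the hypersurface, where $\tau$ is the signed distance. There is $\gamma>0$ with $|F(y,\tau)-F(y,-\tau)|\ge2\gamma$ for all small $\tau>0$. By \eqref{S1}, $S_JF$ is $C/r$-Lipschitz. Hence $|S_JF(y,\tau)-S_JF(y,-\tau)|\le\gamma$ for $0<\tau<cr$. The strip $U=\{|\tau|<cr\}$ therefore has $\int_U|F-S_JF|\,dv\ge cr$, while $v(U)\le Cr$. Now \eqref{strip} gives
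$$r\le C\delta\big(1+r^{t+1/2}/\eps\big).$$
Take $r\asymp\eps^{2/(2s-3)}$. \qed

\subsection{Proof of Theorem \ref{Cut}}\label{PCut}

We use three known facts.
\begin{enumerate}[(i)]
\item The cut time is a Lipschitz function on the unit sphere of $T_\mu M$ \cite{it}. So the compact set $\mathscr C$ is a Lipschitz image of $S^{n-1}$.
\item For a closed Lipschitz image of a bounded subset of $\R^{n-1}$, the $(n-1)$-dimensional Minkowski content equals the Hausdorff measure \cite[3.2.39]{federer}. Applied in charts, this gives $\limsup_{r\to0}v(\mathscr C^r)/r\le C\mathscr H^{n-1}(\mathscr C)<\infty$.
\item At $\mathscr H^{n-1}$-almost every cut point there are exactly two minimizing geodesics from $\mu$, and the point is conjugate to $\mu$ along neither; see \cite{ag}.
\end{enumerate}

The function $\phi$ is semiconcave on $M$ and smooth off $\mathscr C$. By (ii), $(\phi,b)$ is DC with $\Sigma=\mathscr C$. Theorem \ref{DC}(C1) gives $\omega_s(\eps)=O(\eps^\theta)$, where $\theta=2/(2s-3)$.

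Suppose $\mathscr H^{n-1}(\mathscr C)>0$, and take a point as in (iii). Near it, $d(\cdot,\mu)=\min(d_1,d_2)$ with $d_1,d_2$ smooth and $\nabla d_1\ne\nabla d_2$. So $b$ jumps across the smooth hypersurface $\{d_1=d_2\}$, and Theorem \ref{DC}(C2) gives the lower bound.

Suppose $\mathscr H^{n-1}(\mathscr C)=0$. Then $v(\mathscr C^r)=o(r)$ by (ii). Also $\nu(\mathscr C)=0$, because $\nu(B(x,r))\le Cr^{n-1}$. For fixed $\rho>0$, we have $\osc_rb=O(r)$ outside $\mathscr C^\rho$. So \eqref{oscDC} gives
$$\limsup_{r\to0}r^{-1}\|\osc_rb\|_2^2\le C\nu(\mathscr C^{2\rho}).$$
Letting $\rho\to0$, we get $E_2(\lambda)=o(\lambda^{-1/2})$. Now \eqref{sob} reads $\omega_s(\eps)\le Cr+\eps\cdot o(r^{1/2-t})$. Taking $r\asymp\kappa\eps^\theta$ gives $\limsup_{\eps\to0}\eps^{-\theta}\omega_s(\eps)\le C\kappa$ for every $\kappa>0$. \qed

\subsection{Proof of Theorem \ref{Nodes}}\label{PNodes}

(C1) Let $\lambda=2^J=1/r$ and $\eta<1$. Suppose that no such $Q$ exists. Then the origin is outside the convex hull of the finite set $\Psi(\mathcal X)$, so some $f\in\Pi_\lambda$ has $\LP f>0$ on $\mathcal X$. The function $u=\Delta f+\beta|\nabla f|$ is then positive on $\mathcal X$. Comparing each point with a nearest node gives
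$$u^-\le\eta r\big(|\nabla\Delta f|+\beta|\nabla^2f|\big)^*.$$
Since $f=S_Jf$, \eqref{S1} and \eqref{S2} give $\|u^-\|_1\le C\eta\|\Delta f\|_1$. By Lemma \ref{Max}, $\|\Delta f\|_1\le C\eta\|\Delta f\|_1$. For small $\eta$ this forces $f$ to be constant, which contradicts $\LP f>0$ on $\mathcal X$. The Wasserstein bound is Theorem \ref{ET}.

\medskip
(C2) Now write $\lambda=2^{J+1}$ and $r=2^{-J}$. If $D_\lambda(Q)=0$, Lemma \ref{Dens} with $u=\mathbf 1_{\{x\}}$ shows that every atom of $Q$ has mass at most $Cr^n$. For $Q$ carried by $\mathcal X$, \eqref{basic} then gives
$$W_1(Q,P)\le Z:=Cr+Cr^n\sum_{x\in\mathcal X}|b-S_Jb|(x).$$
The sum has expectation at most $c_0^{-1}\lambda^n\|b-S_Jb\|_1$. Finally, $\|b-S_Jb\|_1\le C\|b-Y\|_1$ for every $Y\in(\Pi_{\lambda/2})^m$, because $S_JY=Y$. \qed

\end{document}
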